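\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\C{\mathbb C}\def\R{\mathbb R}\def\E{\mathbb E}
\def\H{\mathcal H}\def\P{\mathcal P}\def\CS{\mathcal C}\def\B{\mathcal B}
\def\ii{\mathrm i}\def\one{\mathbf 1}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Spectral Compressed Sensing via Tapered Hankel Factorization: Arbitrary Damping and Optimality on Every Sampling Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for Hankel matrix completion require random samples and an incoherent lifted matrix. For the symmetric factorization method of Li, Cui and Zhang, the sample size is $O(\mu^2\kappa^4r^2\log n)$, and every iteration uses fresh samples. We propose Tapered Hankel Projected Gradient Descent (THGD), which learns a log-concave weighting of the Hankel matrix together with the missing entries. THGD converges linearly from any starting point, for all sums of $r$ exponentials with arbitrary frequencies, amplitudes and damping factors. The sampling set is deterministic and is never split. Any set that permits stable recovery of $Cr$ sinusoids on the Fourier grid is admissible. Our condition is also necessary: whenever some decoder is stable on a sampling set, so is THGD, up to constant factors and a margin at the two ends of the signal. In particular, one set of $O(r\log(2r)\log n)$ uniformly random entries suffices for all signals, with no dependence on the incoherence $\mu$ or the condition number $\kappa$.
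\end{abstract}

\section{Introduction}
This paper concerns the recovery of a spectrally sparse signal $x\in\C^n$ from the entries indexed by a set $\Omega\subset\{0,\dots,n-1\}$. The signal has the form
\begin{equation}\label{eq:model}
x_t=\sum_{j=1}^r a_jw_j^t,\qquad w_j=e^{\ii\omega_j-\tau_j},
\end{equation}
with nonzero amplitudes $a_j$, frequencies $\omega_j$, damping factors $\tau_j$ and distinct poles $w_j$. The undamped model is used in radar and channel estimation, and the damped model in magnetic resonance spectroscopy.

For $n=2N-1$ and $r\le N$, the Hankel matrix $\H x=[x_{i+j}]_{0\le i,j<N}$ is complex symmetric of rank $r$. It has a Takagi factorization $U_\star\Sigma_\star U_\star^T$. Let $\kappa$ be the condition number of $\Sigma_\star$. The matrix is called $\mu$-incoherent if every row of $U_\star$ has squared norm at most $2\mu r/n$.

Li, Cui and Zhang \cite{LCZ} parametrized the lifted matrix as $ZZ^T$ and obtained a projected gradient method called SHGD. Their main theorem gives linear convergence from a spectral initialization with $O(\mu^2\kappa^4r^2\log n)$ random samples. Since each iteration uses a new batch, the total count for accuracy $\varepsilon$ has a further factor $\log(1/\varepsilon)$.

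\subsection{Motivation and Contributions}
Incoherence excludes much of the model \eqref{eq:model}. The vector $(w_j^i)_{0\le i<N}$ lies in the range of $U_\star$, so
\[
\mu r\ge \tfrac n2\,(1-e^{-2\tau_j}).
\]
A single mode with constant damping therefore makes every bound of order $\mu r\log n$ or larger vacuous. Clustered frequencies also inflate $\mu$. Moreover, a guarantee for a fixed signal and a random set does not tell us which sampling sets are good.

We use the fact that $A(\H x)A$ is symmetric of rank $r$ for every positive diagonal matrix $A$, while its coherence depends on $A$. We call $A$ a taper and let the algorithm learn it. There are three contributions.

\noindent\textbf{1) All signals, deterministic samples.} Under one condition on $\Omega$, THGD converges globally and linearly, without sample splitting, for every signal of Hankel rank at most $r$ (Theorem~\ref{thm:main}). On any fixed central fraction of the entries, the error bound involves no incoherence, conditioning, separation or damping parameter. It also covers noise and model error.

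\noindent\textbf{2) Optimality on every sampling set.} The condition follows from the usual null space condition for sinusoids on the Fourier grid. If any decoder, efficient or not, is stable at order $s$ on a given set, then THGD is stable at order $cs$ on that set, with twice the margin (Theorem~\ref{thm:converse}).

\noindent\textbf{3) Random samples.} With $O(r\log(2r)\log n)$ uniform samples, THGD followed by linear prediction converges linearly to the whole of every signal \eqref{eq:model} (Theorem~\ref{thm:random}). At least order $r\log n$ samples are needed.

These gains concern the samples and the class of signals. THGD costs more to run than SHGD; see Section~\ref{sec:cost}.

\subsection{Related work}
Atomic norm minimization \cite{Tang} recovers undamped, separated sinusoids with random phases from $O(r\log r\log n)$ samples. EMaC \cite{ChenChi} needs $O(\mu r\log^4n)$ samples. The nonconvex methods in \cite{PGD,FIHT,LCZ,HT} need incoherence and a sample size at least quadratic in $r$. Nonconvex guarantees nearly linear in the rank were recently obtained for Gaussian measurements of \eqref{eq:model} \cite{Wu} and for unstructured incoherent matrices \cite{CLY}. Without a frequency gap, \cite{CKPS} interpolates undamped signals from polynomially many samples chosen by the algorithm. Ostrovskii \cite{Ost} denoises solutions of arbitrary linear recurrences, first on a central segment, but observes every entry. We know of no published efficient method that completes all signals \eqref{eq:model} from nearly $r$ uniform samples.

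Several of our tools have precedents. Row weights were used for coherent matrix completion in \cite{WZZ}. Lemma~\ref{lem:trim} is a concave analogue of the coherence-reducing reweighting of \cite{Cohen}, and discarding a few rows to avoid incoherence appears in \cite{Kelner}. Logarithmic rank surrogates with continuation are used for Hankel matrices in \cite{KV}. Lemma~\ref{lem:window} is modeled on Peller's description of nuclear Hankel operators \cite{Peller} and on cap coverings of convex bodies \cite{BL}. Our sampling condition is a form of the width property \cite{KT}, and its necessity follows by the standard null space argument \cite{CDD}. For random sets, the width property is supplied by restricted isometry estimates such as \cite{HR}, or the recent work \cite{BIK} based on entropic descent. We prove the version we need in Lemma~\ref{lem:random} and claim no novelty for it.

\noindent\textbf{Notations.} We write $[n]=\{0,\dots,n-1\}$, and $\P_\Omega$ is the coordinate projection. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle X,Y\rangle=\tr(X^HY)$. The principal submatrix on $J$ is $M[J]$. For a vector $\ell$ we put $\ell(J)=\sum_{i\in J}\ell_i$. Products of sequences are pointwise. The letter $C$ denotes an absolute constant that may change from line to line.

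\section{Problem formulation}
As in \cite{LCZ}, we take $n=2N-1\ge3$. We assume $\Omega\ne[n]$, since otherwise there is nothing to recover. For a concave sequence $\phi\in\R^N$, define the tapered lift
\[
\H_\phi z=\big[e^{(\phi_i+\phi_j)/2}z_{i+j}\big]_{i,j\in[N]} .
\]
Let $\CS_T$ be the polyhedron of concave sequences with $\max_i\phi_i\le T$. Given $\lambda\in(0,1]$, define $f$ and $h$ on $[0,\infty)$ by
\[
f(0)=0,\qquad f'(\sigma)=\min\{\sigma/\lambda,\,1,\,1/\sigma\},\qquad h(\sigma)=\sigma f'(\sigma)=\min\{\sigma^2/\lambda,\,\sigma,\,1\}.
\]
Put $F(M)=\sum_jf(\sigma_j(M))$. This is a smoothed nuclear norm on singular values below one, and it grows logarithmically above one. We consider
\begin{equation}\label{eq:obj}
\min_{z,\phi}\ E(z,\phi):=F(\H_\phi z)-\lambda\sum_i\phi_i\qquad\text{s.t.}\quad \P_\Omega z=\P_\Omega x,\quad\phi\in\CS_T .
\end{equation}
The first term promotes low rank. The second rewards large weights, and the ceiling $T$ sets the target accuracy.

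\section{Definitions and algorithms}
\subsection{Definitions}
For a finitely supported sequence $y$, let $\hat y(\omega)=\sum_ty_te^{-2\pi\ii\omega t}$. Its Wiener norm is $\|y\|_A=\int_0^1|\hat y(\omega)|\,d\omega$.

\begin{definition}
The width $\beta(\Omega)$ is the least $\beta$ such that $\|y\|_2^2\le\beta\|y\|_A^2$ for all $y$ supported in $[n]\setminus\Omega$.
\end{definition}
Testing a coordinate vector shows that $\beta(\Omega)\ge1$.

\begin{remark}\label{rem:grid}
It is enough to examine the Fourier grid. Suppose that $\|y\|_2\le\sqrt\beta\|v\|_1$ whenever $y_t=\sum_{j\in[n]}v_je^{2\pi\ii jt/n}$, $t\in[n]$, vanishes on $\Omega$. Apply this to $y_te^{-2\pi\ii\omega t}$, whose coefficients are $\hat y(\omega+j/n)/n$, and integrate over $\omega$. This gives $\beta(\Omega)\le\beta$. In particular, the null space inequality $\|v\|_2\le C_0\|v\|_1/\sqrt s$, which is necessary for the usual $\ell_2/\ell_1$ guarantee at sparsity $s$, implies $\beta(\Omega)\le C_0^2n/s$.
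\end{remark}

\begin{definition}
For a symmetric matrix with Takagi factorization $M=U\Sigma U^T$, let
\[
\ell_i(M)=[Uh(\Sigma)U^H]_{ii},\qquad S(M)=Uf'(\Sigma)U^T .
\]
We call $\ell_i(M)$ the leverage scores. The effective rank of any matrix is $\rho(M)=\sum_j\min\{\sigma_j(M),1\}$.
\end{definition}
Since $\rho(M)=\min_L\{\rank L+\|M-L\|_*\}$, the effective rank is subadditive and does not increase under multiplication by contractions. Finally, the tail of a signal and the central segment with margin $\alpha$ are
\[
\varepsilon_r(x)=\sum_{j>r}\sigma_j(\H x),\qquad K_\alpha=\{t\in[n]:\min(t+1,n-t)\ge\alpha n\}.
\]

\subsection{Algorithms}
The gradient of $F$ is $S(M)$, and the gradient of $E$ in $\phi$ is $\ell(\H_\phi z)-\lambda\one$; see Lemma~\ref{lem:smooth}. Algorithm~\ref{alg} alternates one projected gradient step in $\phi$ with one in the lifted matrix. The second step forms a single factor $Z$ and averages $ZZ^T$ along skew-diagonals, using the pseudoinverse
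\[
[\H_\phi^\dagger M]_t=\frac{\sum_{i+j=t}e^{(\phi_i+\phi_j)/2}M_{ij}}{\sum_{i+j=t}e^{\phi_i+\phi_j}} .
\]
When the decrease becomes small, the algorithm reports an estimate and raises the ceiling.

\begin{algorithm}[ht]
\caption{Tapered Hankel Projected Gradient Descent (THGD)}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\P_\Omega x$, an integer $r\ge1$ and a constant $\theta$. Set $\lambda=r/(\theta N)$.
\State \textbf{Initialization:} Take any $z$ with $\P_\Omega z=\P_\Omega x$ and any $\nu>0$ with $\nu\ge\|\H z\|_*$. Set $T_k=\log(2^kr/\nu)$ and $\phi=T_0\one$.
\For{$k=1,2,\dots$}
\Repeat
\State 1. $\phi^+=\P_{\CS_{T_k}}\big(\phi-\tfrac12(\ell(\H_\phi z)-\lambda\one)\big)$ (Euclidean projection).
\State 2. Factor $\H_{\phi^+}z=U\Sigma U^T$ and set $Z=U(\Sigma-\lambda f'(\Sigma))^{1/2}$.
\State 3. $z^+=\P_\Omega x+\P_{[n]\setminus\Omega}\H_{\phi^+}^\dagger(ZZ^T)$.
\State 4. Set $\delta=E(z,\phi)-E(z^+,\phi^+)$ and $x^k=z$. Then replace $(z,\phi)$ by $(z^+,\phi^+)$.
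\Until{$\delta\le r^2/(16N)$}
\State \textbf{Output:} $x^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

The default initialization is $z=\P_\Omega x$ and $\nu=N\|\P_\Omega x\|_2$. For a signal \eqref{eq:model} of order exactly $r$, the two ends are obtained by Prony's linear prediction. With $t_0=N-r$, put
\begin{equation}\label{eq:prony}
\hat B=[x^k_{t_0+i+j}]_{i,j\in[r]},\quad \hat B_+=[x^k_{t_0+1+i+j}]_{i,j\in[r]},\quad
\tilde x^k_t=\big[(\hat B_+\hat B^{-1})^{t-t_0}\hat B\big]_{00},\quad t\in[n].
\end{equation}

\subsection{Computational complexity for THGD and SHGD}\label{sec:cost}
As in \cite{LCZ}, we assume exact arithmetic and exact factorizations. An iteration of THGD uses a bounded number of $N\times N$ factorizations, each counted as $O(n^3)$ operations, and one convex quadratic program with $N$ variables and $O(N)$ constraints. Halving the error bound takes $O(n/r)$ iterations on average. Under its stronger hypotheses, SHGD does this in $O(\kappa)$ iterations of cost $O(nr\log n+nr^2)$.

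\section{Theoretical results and Analysis}
We first describe the difficulties and state the results. We then give the three lemmas behind Theorem~\ref{thm:main} and prove it.

\subsection{Theoretical challenges}
First, the taper depends on the samples and may vary over many orders of magnitude. We therefore need estimates that hold for all tapers at once. A concave sequence is within one of a linear function on suitable windows, and a linear $\phi$ only multiplies the signal by an exponential. This operation preserves zeros, so the width condition applies on every window.

Second, the error $z-x$ can be arbitrarily large on a short stretch without being visible in the samples. It is then useless as a descent direction, and the algorithm cannot locate the stretch. In the analysis we introduce a second taper $\phi'\le\phi$ that suppresses the hidden error and differs from $\phi$ on few rows. The remaining part of the error provides a bounded descent direction.

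\subsection{Main results}
Fix $\alpha\in(0,1/4]$ and let $\theta=c_0\alpha^4$, where $c_0>0$ is a sufficiently small absolute constant.

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:cond}
\beta(\Omega)\le\theta^5N/r .
\end{equation}
For every $x\in\C^n$, every initialization and every $k\ge1$, Algorithm~\ref{alg} outputs $x^k$ after at most $33kN/(\theta r)$ iterations in total. If $\varepsilon_r(x)\le2^{-k}\nu$, then
\begin{equation}\label{eq:rate}
\|\P_{K_\alpha}(x^k-x)\|_2\le\frac{4\cdot2^{-k}\nu}{\sqrt{\alpha rn}} .
\end{equation}
In particular, \eqref{eq:rate} holds for all $k\ge1$ when $\rank\H x\le r$.
\end{theorem}

Call a map $\mathcal A$ an \emph{$(r,C_0)$-stable decoder on $K$} if, for all $x\in\C^n$ and $\delta>0$,
\[
\varepsilon_r(x)\le\delta\quad\Longrightarrow\quad\|\P_K(\mathcal A(\P_\Omega x,\delta)-x)\|_2\le C_0\delta/\sqrt{rn}.
\]
Under \eqref{eq:cond}, THGD is an $(r,4/\sqrt\alpha)$-stable decoder on $K_\alpha$: take $\nu=2^k\delta$ with $k$ large enough, and return $x^k$. The next theorem is a converse.

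\begin{theorem}\label{thm:converse}
Let $\Omega$ be any set that admits an $(s,C_0)$-stable decoder on $K_\alpha$, and let $1\le r\le\theta^5s/(2C_0^2)$. Then THGD, applied to the restriction of the signal to $K_\alpha$, is an $(r,4\sqrt{2/\alpha})$-stable decoder on $K_{2\alpha}$.
\end{theorem}

The third theorem is the direct counterpart of \cite[Theorem~1]{LCZ}.

\begin{theorem}\label{thm:random}
Take $\alpha=1/4$. If $\Omega$ consists of
\[
m\ge Cr\log(2r)\log n
\]
independent uniform samples from $[n]$, then \eqref{eq:cond} holds with probability at least $1-n^{-2}$. Whenever \eqref{eq:cond} holds, the following is true for every signal \eqref{eq:model}. With the default initialization, the estimates \eqref{eq:prony} are well defined for $k\ge k_0$ and satisfy
\[
\|\tilde x^k-x\|_2\le2^{k_0-k}\sigma_r(\H x),\qquad k_0=C\big(\log\kappa+r\log n+n\max_j|\tau_j|\big).
\]
\end{theorem}

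\begin{remark}
The margin in Theorem~\ref{thm:main} cannot be dropped. If $0\notin\Omega$, the signal $(a,0,\dots,0)$ has Hankel rank one and is invisible. It is the limit of $aw^t$ as $w\to0$, so some dependence of $k_0$ on the damping is to be expected. The sample size does not depend on it.
\end{remark}

\begin{remark}
For $4\le r\le N$, the indicator of the multiples of $r$ is a sum of $r$ undamped sinusoids. All samples miss its support with probability at least $(1-2/r)^m\ge e^{-4m/r}$, and it then cannot be told from its negative. Hence any guarantee as in Theorem~\ref{thm:random} needs $m\ge\frac r2\log n$. We do not close the remaining factor $\log(2r)$. It enters only through the bound on $\beta(\Omega)$ for random sets.
\end{remark}

\begin{remark}
Let $\rank\H x\le r$, and suppose that we observe $\P_\Omega(x+\xi)$ with $\|\P_\Omega\xi\|_2\le\epsilon$. Then $\varepsilon_r(x+\P_\Omega\xi)\le N\epsilon$. Theorem~\ref{thm:main} gives error at most $C\epsilon\sqrt{n/(\alpha r)}$ on $K_\alpha$, for arbitrary noise $\xi$.
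\end{remark}

\subsection{Analytical framework}
Assume \eqref{eq:cond} and put $R=\lambda N$. Then
\[
r=\theta R,\qquad \lambda\le\beta(\Omega)\lambda\le\theta^4 .
\]
Constants $C$ in the proofs of the next three lemmas do not depend on $\theta$.

A feasible pair $(z,\phi)$ for \eqref{eq:obj}, with $M=\H_\phi z$, is \emph{nearly stationary} if there is $\xi\in\R^N$ with $\|\xi\|_1\le\theta R$ such that
\begin{align}
\langle\ell(M)-\xi-\lambda\one,\psi-\phi\rangle&\ge0&&\text{for all }\psi\in\CS_T,\label{eq:S1}\\
|\langle S(M),\H_\phi v\rangle|&\le\theta\sqrt R\,\|\H_\phi v\|_F&&\text{whenever }\P_\Omega v=0.\label{eq:S2}
\end{align}

\begin{lemma}[Sufficient decrease]\label{lem:descent}
No iteration increases $E$. If an iteration of stage $k$ decreases $E$ by at most $r^2/(16N)$, then $(z,\phi^+)$ is nearly stationary for $T=T_k$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:descent}.\end{proof}

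\begin{lemma}[Trimming the hidden error]\label{lem:trim}
Let $\phi$ be concave, $\P_\Omega\eta=0$ and $\rho(\H_\phi\eta)\le3R$. There is a concave $\phi'\le\phi$ with
\[
|\{i:\phi'_i<\phi_i\}|\le\theta^2N,\qquad\|\H_{\phi'}\eta\|_F^2\le\theta R .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:descent}.\end{proof}

\begin{lemma}[Nearly stationary points are accurate]\label{lem:land}
If $e^T\varepsilon_r(x)\le r$, every nearly stationary pair satisfies
\[
\|\P_{K_\alpha}(z-x)\|_2\le4e^{-T}\sqrt{r/(\alpha n)} .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:land}.\end{proof}

Lemma~\ref{lem:land} holds on the whole feasible set, so no basin of attraction is needed.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Since $f(\sigma)\le\sigma$, the initial value of $E$ is at most $r-RT_0$. During the first $k$ stages we have $E\ge-RT_k$. The total decrease is therefore at most $r+Rk\log2\le2Rk$.

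By Lemma~\ref{lem:descent}, $E$ never increases. Every iteration except the last of its stage decreases $E$ by more than $r^2/(16N)$. The number of iterations is thus at most
\[
k+32kN/(\theta r)\le33kN/(\theta r).
\]
By the same lemma, $x^k$ belongs to a nearly stationary pair for $T_k$. As $e^{-T_k}=2^{-k}\nu/r$, Lemma~\ref{lem:land} gives \eqref{eq:rate}.
\end{proof}
Theorems~\ref{thm:converse} and \ref{thm:random} are proved in Appendix~\ref{app:thms}.

\section{Conclusions}
Learning a log-concave taper removes incoherence, conditioning and sample splitting from the sampling requirements of Hankel matrix completion. Up to constants, a sampling set that is good for sinusoids on the grid is good for all damped exponential sums, and no decoder can use a set substantially better than THGD does. We have not optimized the constants or tested the method numerically. It remains open whether the same guarantees can be had at the iteration cost of SHGD, or for multi-dimensional signals.

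\appendices
\section{Supporting lemmas}
Let $\H^*M=(\sum_{i+j=t}M_{ij})_t$. We use four elementary inequalities:
\begin{gather}
\|yy'\|_A\le\|y\|_A\|y'\|_A,\qquad\|\H^*M\|_A\le\|M\|_*,\label{eq:W1}\\
\|[u_iv_jy_{i+j}]\|_*\le\|u\|_2\|v\|_2\|y\|_A,\qquad\|[u_iu_jy_{i+j}]\|_F\le\|u\|_\infty\|u\|_2\|y\|_2.\label{eq:W2}
\end{gather}
The first is Young's inequality. For the second, $\H^*(uv^T)$ has transform $\hat u\hat v$, and Cauchy--Schwarz applies. The third follows from $y_{i+j}=\int_0^1\hat y(\omega)e^{2\pi\ii\omega i}e^{2\pi\ii\omega j}d\omega$, and the fourth by summing over $j$ first. We also use that a finite family of intervals has a subfamily with the same union that covers each point at most twice.

The next four lemmas are proved in Appendix~\ref{app:support}.

\begin{lemma}[Smoothness]\label{lem:smooth}
For symmetric $M$ and $X$,
\[
F(M+X)\le F(M)+\operatorname{Re}\langle S(M),X\rangle+\|X\|_F^2/(2\lambda).
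\]
For every $z$, the map $\phi\mapsto F(\H_\phi z)$ on $\R^N$ has gradient $\ell(\H_\phi z)$, and this gradient is $2$-Lipschitz in the Euclidean norm.
\end{lemma}

A \emph{support line} of a concave $\phi$ is an affine function $L$ with $\max_i(\phi_i-L(i))=0$. Its \emph{cap of depth} $d>0$ is the integer interval
\[
Q_d=\{i\in[N]:\phi_i\ge L(i)-d\}.
\]

\begin{lemma}[Caps]\label{lem:cap}
Let $\phi$ be concave.
\begin{enumerate}
\item[(a)] For every support line, $|Q_{\gamma d}|\le3\gamma|Q_d|$ when $\gamma\ge1$, and $\sum_ie^{(\phi_i-L(i))/2}\le C|Q_1|$.
\item[(b)] Let $\ell\ge0$ and $\Lambda>0$. Suppose that $\langle\ell-\xi-\Lambda\one,\psi-\phi\rangle\ge0$ for all concave $\psi\le\phi$. Then every union $\B$ of caps of depth at least one satisfies $\ell(\B)\le24\Lambda|\B|+2\|\xi\|_1$.
\item[(c)] There are caps $[p_t,p'_t]$ of depth one, $t\in[n]$, such that $p_t+p'_t=t$ and both endpoints are nondecreasing in $t$.
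\end{enumerate}
\end{lemma}

\begin{lemma}[Windows]\label{lem:window}
For every concave $\phi$ there are finitely many support lines $L_q$, with depth-one caps $I_q$ of size $b_q$, intervals $J_q\subseteq I_q$, and functions $\chi_q:[n]\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] $\sum_q\chi_q=1$, and at most two terms are nonzero at any point. Each $i\in[N]$ lies in at most $31$ of the $J_q$.
\item[(b)] For $\eta\in\C^n$, the sequences $y_q(t)=\chi_q(t)e^{L_q(t/2)}\eta_t$ satisfy
\[
b_q\|y_q\|_A\le C\|(\H_\phi\eta)[J_q]\|_*,\qquad b_q\|y_q\|_2^2\le C\|(\H_\phi\eta)[J_q]\|_F^2 .
\]
\end{enumerate}
\end{lemma}
Because $L_q$ is affine, every $\psi\in\R^N$ satisfies
\begin{equation}\label{eq:piece}
\H_\psi(\chi_q\eta)=[u_iu_jy_q(i+j)],\qquad u_i=e^{(\psi_i-L_q(i))/2}.
\end{equation}
For $\psi=\phi$, Lemma~\ref{lem:cap}(a) gives $\|u\|_\infty\le1$ and $\|u\|_2^2\le Cb_q$.

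\begin{lemma}[Random sets]\label{lem:random}
Let $s\ge2$. If $\Omega$ consists of $m\ge s\log s\log n$ independent uniform samples, then $\beta(\Omega)\le Cn/s$ with probability at least $1-n^{-2}$.
\end{lemma}

\section{Proofs of Lemmas~\ref{lem:descent} and \ref{lem:trim}}\label{app:descent}
\subsection{Proof of Lemma~\ref{lem:descent}}
Write $\ell=\ell(\H_\phi z)$, $M=\H_{\phi^+}z$ and $\ell^+=\ell(M)$. The projection in step 1 satisfies
\begin{equation}\label{eq:VI}
\langle\ell-\lambda\one+2(\phi^+-\phi),\psi-\phi^+\rangle\ge0\qquad(\psi\in\CS_{T_k}).
\end{equation}
Take $\psi=\phi$. With Lemma~\ref{lem:smooth}, this shows that step 1 decreases $E$ by at least $\|\phi^+-\phi\|_2^2$.

Let $\Pi$ be the orthogonal projection onto $\{\H_{\phi^+}v:\P_\Omega v=0\}$. Since $ZZ^T=M-\lambda S(M)$, we have $\H_{\phi^+}z^+=M-\lambda\Pi S(M)$. By Lemma~\ref{lem:smooth}, step 3 decreases $E$ by at least $\frac\lambda2\|\Pi S(M)\|_F^2$.

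Now let the total decrease be at most $r^2/(16N)$. Then $\|\Pi S(M)\|_F^2\le\theta^2R/8$, which implies \eqref{eq:S2}. Put $\xi=\ell^+-\ell-2(\phi^+-\phi)$. Then
\[
\|\xi\|_1\le4\sqrt N\|\phi^+-\phi\|_2\le r=\theta R,
\]
and \eqref{eq:VI} is \eqref{eq:S1}.\qed

\subsection{Proof of Lemma~\ref{lem:trim}}
Put $\Lambda=3\lambda/\theta^2$. Let $\phi'$ minimize $F(\H_\psi\eta)-\Lambda\sum_i\psi_i$ over concave $\psi\le\phi$. A minimizer exists because $F\ge0$ makes the objective coercive on this closed set. Write $\Delta=\H_{\phi'}\eta=U\Sigma U^T$, $\ell=\ell(\Delta)$ and $B=\{i:\phi'_i<\phi_i\}$. Optimality gives
\[
\langle\ell-\Lambda\one,\psi-\phi'\rangle\ge0\qquad\text{for all concave }\psi\le\phi.
\]
For small $\epsilon>0$, the sequence $\min(\phi,\phi'+\epsilon)=\phi'+\epsilon\one_B$ is feasible. Hence $\Lambda|B|\le\ell(B)\le\rho(\Delta)\le3R$, which is the first claim.

Take the windows of $\phi'$. Lemma~\ref{lem:cap}(b) gives $\ell(J_q)\le24\Lambda b_q$. Discard zero singular values and factor $\Delta=VW^T$, where $V=Uh(\Sigma)^{1/2}$ and $W=U\Sigma h(\Sigma)^{-1/2}$. Row $i$ of $V$ has squared norm $\ell_i$. If $W_{J_q}$ denotes the rows of $W$ in $J_q$, then
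\[
\|\Delta[J_q]\|_*^2\le24\Lambda b_q\|W_{J_q}\|_F^2 .
\]
Moreover $\sigma^2/h(\sigma)=\max\{\lambda,\sigma,\sigma^2\}\le\lambda+\min\{\sigma,1\}+\sigma^2$, so $\|W\|_F^2\le4R+\|\Delta\|_F^2$.

Each $y_q$ vanishes on $\Omega$. We apply \eqref{eq:piece} with \eqref{eq:W2}, then the definition of $\beta=\beta(\Omega)$, and then Lemma~\ref{lem:window}:
\[
\|\Delta\|_F^2\le C\sum_qb_q\|y_q\|_2^2\le C\beta\sum_qb_q\|y_q\|_A^2\le C\beta\sum_q\frac{\|\Delta[J_q]\|_*^2}{b_q}\le C\beta\Lambda\,(4R+\|\Delta\|_F^2).
\]
Since $\beta\Lambda\le3\theta^2$ and $\theta$ is small, we obtain $\|\Delta\|_F^2\le\theta R$.\qed

\section{Proof of Lemma~\ref{lem:land}}\label{app:land}
Write $M=\H_\phi z=U\Sigma U^T$, $M_\star=\H_\phi x$, $\eta=z-x$ and $\ell=\ell(M)$. Define
\[
\bar\ell_i=[U\min(\Sigma,1)U^H]_{ii}\le\ell_i+\lambda .
\]
Taking $\psi=\phi-\one$ in \eqref{eq:S1} gives $\ell([N])\le(1+\theta)R$. Hence $\rho(M)=\bar\ell([N])\le(2+\theta)R$. Since $\phi\le T$ and $e^T\varepsilon_r(x)\le r$, the matrix $M_\star$ is within $r$, in nuclear norm, of a matrix of rank at most $r$. Thus $\rho(M_\star)\le2r$ and $\rho(\H_\phi\eta)\le3R$.

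Take $\phi'$ from Lemma~\ref{lem:trim}, and set
\[
B=\{i:\phi'_i<\phi_i\},\qquad D=\diag\big(e^{(\phi'_i-\phi_i)/2}\big),\qquad\Delta=\H_{\phi'}\eta=D(M-M_\star)D .
\]
Then $|B|\le\theta^2N$ and $\|\Delta\|_F^2\le\theta R$. Steps 1--4 show that $\ell([N])\le C\theta^{1/4}R$, and Step 5 deduces the error bound.

\textbf{Step 1: trimming affects little leverage.}
Let $\B$ be the union of all caps $Q$ of $\phi$ that have depth at least one and satisfy $|Q\cap B|>\theta|Q|$. A subcover of multiplicity two gives $|\B|\le2|B|/\theta\le2\theta N$. By \eqref{eq:S1} and Lemma~\ref{lem:cap}(b),
\begin{equation}\label{eq:badlev}
\bar\ell(\B)\le25\lambda|\B|+2\theta R\le52\theta R .
\end{equation}

We claim that $\phi_i-\phi'_i\le3\theta$ for $i\notin\B$. We may assume $i\in B$. By Lemma~\ref{lem:cap}(c), there is a depth-one cap $I=[i-p,i+p]$. Since $i\notin\B$, we have $1\le|I\cap B|\le\theta(2p+1)$. Hence $p\ge1$ and $|I\cap B|\le3\theta p\le p$.

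The sets $\{i-j,i+j\}$, $0\le j\le|I\cap B|$, are disjoint, so one of them misses $B$. The function $j\mapsto\phi_{i-j}+\phi_{i+j}-2\phi_i$ is concave, vanishes at $0$, and is at least $-2$ at $p$. For the chosen $j$ this yields
\[
2\phi'_i\ge\phi'_{i-j}+\phi'_{i+j}=\phi_{i-j}+\phi_{i+j}\ge2\phi_i-2j/p\ge2\phi_i-6\theta .
\]
The claim follows. Together with \eqref{eq:badlev}, it gives
\begin{equation}\label{eq:zeta}
\zeta:=\sum_i(1-D_{ii})^2\bar\ell_i\le C\theta R .
\end{equation}

\textbf{Step 2: few singular values exceed one.}
Split $M=M_1+M_2$, where $M_1=U_1\Sigma_1U_1^T$ contains the $r_1\le3R$ singular values above one. Write the remaining part as $M_2=YY^T$ with $Y=U_2\Sigma_2^{1/2}$. Row $i$ of $U_1$ and row $i$ of $Y$ have squared norm at most $\bar\ell_i$. Therefore
\begin{equation}\label{eq:M2}
\|M_2-DM_2D\|_*\le2\|(I-D)Y\|_F\|Y\|_F\le2\sqrt{3\zeta R}\le C\sqrt\theta R .
\end{equation}
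The Hermitian matrix $W=U_1^HDU_1$ satisfies $\|I-W\|_F^2\le\zeta$. Since $U_1^HM_2=0$,
\[
W\Sigma_1W^T=U_1^H\big(DM_\star D+\Delta+M_2-DM_2D\big)\overline{U_1} .
\]
At most $4\zeta$ eigenvalues of $W$ are below $1/2$. Raise them to $1/2$. This changes $W\Sigma_1W^T$ by a matrix of rank at most $8\zeta$, and makes all its $r_1$ singular values at least $1/4$. Subadditivity of $\rho$ gives
\begin{equation}\label{eq:r1}
r_1/4\le8\zeta+2r+\sqrt{r_1}\|\Delta\|_F+\|M_2-DM_2D\|_*\le C\sqrt\theta R .
\end{equation}

Now put $X=\Delta-DM_2D=D(M_1-M_\star)D$. Since $\|M_2\|_F^2\le3R$, we have $\|X\|_F\le C\sqrt R$. The singular values of $X$ beyond the first $r_1+r$ sum to at most $r$. Hence
\begin{equation}\label{eq:X}
\|X\|_*\le\sqrt{r_1+r}\,\|X\|_F+r\le C\theta^{1/4}R .
\end{equation}

\textbf{Step 3: good and bad windows.}
Apply Lemma~\ref{lem:window} to $\phi'$ and $\eta$. Call $q$ \emph{bad} if $J_q\subseteq\B$, and \emph{good} otherwise. We have $\|\Delta[J_q]\|_*\le\|X[J_q]\|_*+\bar\ell(J_q)$. Also $\sum_q\|X[J_q]\|_*\le31\|X\|_*$, by Cauchy--Schwarz for each rank-one term of the singular value decomposition. Using \eqref{eq:badlev} and \eqref{eq:X}, we obtain
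\begin{equation}\label{eq:sums}
\sum_qb_q\|y_q\|_A\le CR,\qquad\sum_{q\text{ bad}}b_q\|y_q\|_A\le C\theta^{1/4}R,\qquad\sum_qb_q\|y_q\|_2^2\le C\|\Delta\|_F^2\le CR .
\end{equation}

Fix a good $q$. Put $g=\phi-L_q$, $u=e^{g/2}$ and $u'=e^{(\phi'-L_q)/2}$. We claim that
\begin{equation}\label{eq:u}
\|u\|_\infty\le e,\qquad\|u\|_2\le C\sqrt{b_q},\qquad\|u-u'\|_2\le C\theta^{1/4}\sqrt{b_q}.
\end{equation}
Let $a=\max g\ge0$ and $d=\theta^{-1/2}\ge2$. The set $Q=\{g\ge-d\}$ is a cap of $\phi$ of depth $a+d$, and it contains $J_q$. As $q$ is good, $|Q\cap B|\le\theta|Q|$.

Suppose that $a\ge2$. The cap $\{g\ge a/2\}$ has depth $a/2$, and it lies in $B$ because $\phi'\le L_q$. Since $(a+d)/(a/2)\le2d$, Lemma~\ref{lem:cap}(a) gives $|Q|\le6d|Q\cap B|\le6\sqrt\theta|Q|$. This is impossible for small $\theta$. So $a<2$, which is the first bound in \eqref{eq:u}.

Let $Q_1=\{g\ge a-1\}$. Then $|Q_1|\le e\|u\|_2^2$, and Lemma~\ref{lem:cap}(a) gives $|Q|\le6d|Q_1|$ and $\sum_ie^{g_i/2}\le C|Q_1|$. We have $0\le u'\le u$, with $u'=u$ outside $B$. Therefore
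\[
\|u-u'\|_2^2\le\sum_{i\in B}e^{g_i}\le e^2\theta|Q|+e^{-d/2}\sum_ie^{g_i/2}\le C\sqrt\theta\,\|u\|_2^2 .
\]
For small $\theta$ this implies $\|u\|_2\le2\|u'\|_2\le C\sqrt{b_q}$, and \eqref{eq:u} follows.

\textbf{Step 4: a bounded descent direction.}
The vector $v=\sum_{q\text{ good}}\chi_q\eta$ vanishes on $\Omega$. Apply \eqref{eq:piece} and \eqref{eq:W2} to each window, and sum using \eqref{eq:sums} and \eqref{eq:u}:
\[
\|\H_\phi v\|_F^2\le CR,\qquad\|\H_{\phi'}(\eta-v)\|_*\le C\theta^{1/4}R,\qquad\|\H_{\phi'}v-\H_\phi v\|_*\le C\theta^{1/4}R .
\]
The first bound uses that at most two $\chi_q$ overlap. The third uses $u_iu_j-u'_iu'_j=(u_i-u'_i)u_j+u'_i(u_j-u'_j)$. Next,
\[
M_2-\H_\phi v=(M_2-DM_2D)-X+\H_{\phi'}(\eta-v)+(\H_{\phi'}v-\H_\phi v).
\]
By \eqref{eq:M2} and \eqref{eq:X}, the left side has nuclear norm at most $C\theta^{1/4}R$. Since $\|S(M)\|\le1$, \eqref{eq:S2} and \eqref{eq:r1} give
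\[
\ell([N])=r_1+\langle S(M),M_2\rangle\le r_1+\|M_2-\H_\phi v\|_*+\theta\sqrt R\,\|\H_\phi v\|_F\le C\theta^{1/4}R .
\]

\textbf{Step 5: most weights are near the ceiling.}
Taking $\psi=\min(\phi+1,T)$ in \eqref{eq:S1} gives
\[
\lambda\,|\{i:\phi_i\le T-1\}|\le\ell([N])+\theta R\le C\theta^{1/4}R.
\]
Thus $G=\{i:\phi'_i>T-1\}$ omits at most $C\theta^{1/4}N+|B|$ indices. This is at most $\alpha n/4$ by the choice of $c_0$. For $t\in K_\alpha$, the $t$-th skew-diagonal has at least $\alpha n$ entries, of which at least $\alpha n/2$ lie in $G\times G$. Hence
\[
\tfrac12\alpha n\,e^{2(T-1)}\|\P_{K_\alpha}\eta\|_2^2\le\|\Delta\|_F^2\le r .
\]
Since $\sqrt2\,e<4$, the lemma follows.\qed

\section{Proofs of Theorems~\ref{thm:converse} and \ref{thm:random}}\label{app:thms}
\subsection{Proof of Theorem~\ref{thm:converse}}
We may assume $K_\alpha\not\subseteq\Omega$. Let $y\ne0$ be supported in $K_\alpha\setminus\Omega$. The signals $y$ and $-y$ give the same data, and \eqref{eq:W2} shows that $\varepsilon_s(\pm y)\le N\|y\|_A$. Stability and the triangle inequality give
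\[
\|y\|_2\le C_0N\|y\|_A/\sqrt{sn}.
\]
So the width of the restricted problem is at most $C_0^2N/s$.

Write $K_\alpha=[a,n-1-a]$, where $a<\alpha n$. Its length is $n'=2N'-1\ge n/2$, with $N'=N-a\ge N/2$. The assumption on $r$ therefore gives \eqref{eq:cond} for the restricted problem. The restricted Hankel matrix is a submatrix of $\H x$, so its tail is at most $\varepsilon_r(x)$. Its central segment contains $K_{2\alpha}$. Theorem~\ref{thm:main} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:random}}
The first assertion is Lemma~\ref{lem:random} with $s=Cr/\theta^5$.

For the second, extend \eqref{eq:model} to all integers and put $B_t=[x_{t+i+j}]_{i,j\in[r]}$. Let $\Phi$ be the companion matrix of the poles, so that $B_{t+1}=\Phi B_t=B_t\Phi^T$. Row $i$ of $\Phi^j$ lists the coefficients of the polynomial of degree below $r$ that interpolates $w\mapsto w^{i+j}$ at the poles.

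Put $\tau=\max_j|\tau_j|$ and write this polynomial in Newton's form. For $|j|\le n$, a divided difference of order $l<r$ is, up to sign, a sum of at most $(3n)^l$ monomials of degree at most $3n$ in the poles or their inverses. The coefficients of the corresponding node polynomial have $\ell_1$ norm at most $(2e^\tau)^l$. Hence
\[
\|\Phi^j\|\le\Gamma:=(6n)^{r+2}e^{4n\tau}\qquad(|j|\le n).
\]
Normalize $\sigma_r(\H x)=1$. We have $\H x=OB_0O^T$, where row $i$ of $O$ is the top row of $\Phi^i$. It follows that $\sigma_r(B_t)\ge(N\Gamma^3)^{-1}\ge\Gamma^{-4}$ for $t\in[n]$. Also $\|B_{t_0}\|\le\kappa$ and $\|x\|_2\le2\kappa$.

Since $r\le N/2$, all entries used in \eqref{eq:prony} lie in $K_{1/4}$. The default $\nu$ is positive. Indeed, if $\P_\Omega x=0$, the algorithm started at zero stays there, and Theorem~\ref{thm:main} forces $B_{t_0}=0$. By \eqref{eq:rate} and $\nu\le2N\kappa$,
\[
\delta:=\max\{\|\hat B-B_{t_0}\|,\|\hat B_+-B_{t_0+1}\|\}\le\Gamma\kappa2^{-k}.
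\]

Suppose that $2^k\ge\Gamma^{11}\kappa^2$. Then $\delta\le\Gamma^{-10}$, so $\hat B$ and $\hat B_+$ have inverses of norm at most $2\Gamma^4$. For $\hat\Phi=\hat B_+\hat B^{-1}$, the identities
\[
\hat\Phi-\Phi=(\hat B_+-\Phi\hat B)\hat B^{-1},\qquad\hat\Phi^{-1}-\Phi^{-1}=(\hat B-\Phi^{-1}\hat B_+)\hat B_+^{-1}
\]
show that both differences have norm at most $\Gamma^6\delta$. Expanding the powers gives
\[
\|\hat\Phi^j-\Phi^j\|\le\Gamma\big((1+\Gamma^7\delta)^n-1\big)\le\Gamma^9\delta\qquad(|j|\le n).
\]
Since $x_t=[\Phi^{t-t_0}B_{t_0}]_{00}$, we conclude that $\|\tilde x^k-x\|_2\le\Gamma^{10}\kappa\delta\le\Gamma^{11}\kappa^22^{-k}$. Finally, $\log_2(\Gamma^{11}\kappa^2)\le k_0$.\qed

\section{Proofs of the supporting lemmas}\label{app:support}
\subsection{Proof of Lemma~\ref{lem:smooth}}
Write $F(M)=\tr g(MM^H)$ with $g(v)=f(\sqrt v)$. The derivative $g'(v)=\frac12\min\{\lambda^{-1},v^{-1/2},v^{-1}\}$ is continuous and nonincreasing. After extending $g$ linearly to $v<0$, the map $P\mapsto\tr g(P)$ is concave and continuously differentiable on Hermitian matrices, with gradient $g'(P)$. Its tangent inequality at $MM^H$ gives the first claim, because $2g'(MM^H)M=S(M)$ and $g'\le1/(2\lambda)$. The chain rule gives the gradient $\ell$ in $\phi$.

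The Lipschitz bound uses a device from relative perturbation theory \cite{Li}. Let $M=U\Sigma U^T$ and $M'=DMD=U'\Sigma'U'^T$, where $U,U'$ are unitary and $D=\diag(e^{\psi_i/2})$. Put $W=U'^HU$. Multiply the identity
\[
M'-M=M'(I-D^{-1})+(D-I)M
\]
by $U'^H$ on the left and $\overline U$ on the right. This gives $\Sigma'\overline W-W\Sigma=\Sigma'X+Y\Sigma$, where $\|X\|_F=\|I-D^{-1}\|_F$ and $\|Y\|_F=\|D-I\|_F$. Hence
\[
|\sigma'_i-\sigma_j|\,|W_{ij}|\le\max(\sigma'_i,\sigma_j)\,(|X_{ij}|+|Y_{ij}|).
\]
The function $h$ is nondecreasing and at most one, and $h(\sigma)/\sigma^2$ is nonincreasing. Therefore $\max(a,b)|h(a)-h(b)|\le2|a-b|$. It follows that
\[
\|\ell(M')-\ell(M)\|_2\le\|h(\Sigma')W-Wh(\Sigma)\|_F\le2(\|X\|_F+\|Y\|_F)=2\|\psi\|_2+O(\|\psi\|_2^2)
\]
as $\psi\to0$, uniformly in $M$. Subdividing a segment gives the Lipschitz constant $2$.\qed

\subsection{Proof of Lemma~\ref{lem:cap}}
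(a) Let $g=\phi-L$, $g_{i_0}=0$ and $Q_d=[p,p']$. For $i>p'$, concavity gives $g_i\le-d(i-i_0)/(p'+1-i_0)$. Thus every $i\in Q_{\gamma d}$ satisfies $i-i_0\le\gamma(p'+1-i_0)$, and similarly $i_0-i\le\gamma(i_0-p+1)$. Hence
\[
|Q_{\gamma d}|\le\gamma(|Q_d|+1)+1\le3\gamma|Q_d|.
\]
Consequently $\sum_ie^{g_i/2}\le\sum_{j\ge1}e^{-(j-1)/2}|Q_j|\le C|Q_1|$.

(b) Pass to a subcover of multiplicity two. To each of its caps $Q_d$ attach the function $v=(\phi-L+2d)_+/d$. It takes values in $[0,2]$, is at least one on $Q_d$, and vanishes outside $Q_{2d}$. Since $d\ge1$, the sequence
\[
\phi-v=(1-1/d)\phi+(1/d)\min(\phi,L-2d)
\]
is concave. Let $v^*$ be the pointwise maximum of these functions. Then $\psi=\phi-v^*$ is concave, and the hypothesis with part (a) gives
\[
\ell(\B)\le\langle\ell,v^*\rangle\le2\Lambda\sum|Q_{2d}|+2\|\xi\|_1\le24\Lambda|\B|+2\|\xi\|_1 .
\]

(c) Let $[p(a),p'(a)]$ be the depth-one cap for the support line of slope $a$. If $i>p'(a)$, then $\phi_j-aj>\phi_i-ai+1$ for some $j<i$. This inequality persists when $a$ increases, so $p'$ is nonincreasing. By symmetry, so is $p$. The sum $p+p'$ equals $n-1$ for very negative $a$ and $0$ for very positive $a$.

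By concavity, the equality $\phi_i-L(i)=-1$ can hold only at an endpoint of the cap. A small change of slope can therefore only delete endpoints, which changes $p+p'$ by at most one. A monotone integer function with this property skips no value. For each $t$, choose a slope with $p+p'=t$.\qed

\subsection{Proof of Lemma~\ref{lem:window}}
Let $b(t)$ be the size of the cap $[p_t,p'_t]$ in Lemma~\ref{lem:cap}(c). Then $|b(t+1)-b(t)|=1$ and $b(t)\le\min(t+1,n-t)$. Define
\[
t_0=0,\qquad b_q=b(t_q),\qquad\delta_q=\lceil b_q/10\rceil,\qquad t_{q+1}=t_q+\delta_q,
\]
and stop at $n-1$. This point is reached exactly, because $b(t)\le n-t$. Let $I_q$ be the cap at $t_q$, with support line $L_q$. Put
\[
J_q=\{i:|2i-t_q|\le b_q/2\}\subseteq I_q,\qquad c_q=|J_q|.
\]
If $t_q$ is odd then $b_q\ge2$, so $c_q\ge1$ always. Also $c_q>b_q/2-1$, and hence $c_q\ge b_q/3$. Let $\chi_q$ be the piecewise linear function equal to one at $t_q$ and zero at the other nodes. Extend it by zero outside $[n]$.

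(a) Only the overlap of the $J_q$ needs proof. If $i\in J_q$, then $b_q/2\le b(2i)\le3b_q/2$. Thus $|t_q-2i|\le b(2i)$ and $\delta_q\ge b(2i)/15$. At most $31$ nodes have these properties.

(b) The bounds $|b_q-b_{q-1}|\le\delta_{q-1}$ and $10\delta_{q-1}-9\le b_{q-1}\le10\delta_{q-1}$ give
\[
9(\delta_{q-1}-1)\le b_q\le11\delta_{q-1}.
\]
Hence $\chi_q$ is $(11/b_q)$-Lipschitz on $\mathbb Z$ and is supported where $|t-t_q|\le b_q/9\le c_q/3$. This includes the two end nodes, where $b_q=1$.

The number of pairs in $J_q\times J_q$ with sum $t$ is $\Theta(t)=(c_q-|t-t_q|)_+$. It is at least $2c_q/3$ on the support of $\chi_q$. Put $\tilde y_t=e^{L_q(t/2)}\eta_t$ and $\Delta=\H_\phi\eta$. The matrix $[\tilde y_{i+j}]_{i,j\in J_q}$ is $\Delta[J_q]$ multiplied on both sides by a diagonal matrix of norm at most $e^{1/2}$. With \eqref{eq:W1}, this gives
\[
\sum_t\Theta(t)|\tilde y_t|^2\le e^2\|\Delta[J_q]\|_F^2,\qquad\|\Theta\tilde y\|_A\le e\|\Delta[J_q]\|_* .
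\]
The first inequality proves the bound on $\|y_q\|_2$.

For the other bound, write $y_q=\gamma\,\Theta\tilde y$ with $\gamma=\chi_q/\max(\Theta,2c_q/3)$. The sequence $\gamma$ and its first difference $\nabla\gamma$ are supported on at most $3b_q$ points. They are bounded by $C/b_q$ and $C/b_q^2$, respectively. Split the frequency circle at $|\omega|=1/(2b_q)$. Cauchy--Schwarz and Parseval give
\[
\|\gamma\|_A\le b_q^{-1/2}\|\gamma\|_2+Cb_q^{1/2}\|\nabla\gamma\|_2\le C/b_q .
\]
The product inequality in \eqref{eq:W1} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:random}}
The proof combines a decomposition into levels, as in \cite{HR}, with an entropy potential (compare \cite{BIK}) and a sample compression argument.

Let $t_1,\dots,t_m$ be the samples. Let $\mathcal D$ be the list of the $4n$ functions $\pm\cos(2\pi jt/n)$ and $\pm\sin(2\pi jt/n)$ on $[n]$, with $j\in[n]$. By Remark~\ref{rem:grid}, after taking real and imaginary parts, it suffices to show that every $y\in\operatorname{conv}\mathcal D$ vanishing on $\Omega$ satisfies $\|y\|_2^2\le Cn/s$.

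\textbf{Step 1: one event for all $y$.}
Put $l_0=\lceil\log_2s\rceil$. A \emph{pointer} is either a point of $[n]$, or an index $i\le m$ standing for the point $t_i$. An \emph{instruction} $(u,\epsilon,l)$ consists of a pointer, a sign and a level $1\le l\le l_0$. A \emph{word} $c$ is a finite sequence of instructions $(u_j,\epsilon_j,l_j)_{j\ge1}$, of length $|c|$. It defines a probability vector on $\mathcal D$ and a function on $[n]$:
\[
p_c(a)\propto\exp\Big(\sum_j\epsilon_j2^{-l_j}a(u_j)\Big),\qquad g_c=\sum_{a\in\mathcal D}p_c(a)\,a .
\]
Give an instruction weight $1/(8l_0n)$ or $1/(8l_0m)$, according to the type of its pointer. These weights sum to $1/2$. Let $\operatorname{wt}(c)$ be their product along $c$, so that $\sum_c\operatorname{wt}(c)=2$. Define
\[
A_{c,l}=\{t:|g_c(t)|>2^{-l}\},\qquad V_{c,l}=\frac{m|A_{c,l}|}{2n}-|\{i:t_i\in A_{c,l}\}|-|c| .
\]
For fixed $c$, the set $A_{c,l}$ depends on at most $|c|$ samples. Condition on them, and apply $\E e^{-\one_A(t_i)}\le e^{-|A|/(2n)}$ to each of the others. This gives $\E e^{V_{c,l}}\le1$. By Markov's inequality, with probability at least $1-n^{-2}$,
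\begin{equation}\label{eq:event}
\sum_{c,l}\operatorname{wt}(c)\,e^{V_{c,l}}\le2l_0n^2 .
\end{equation}
Fix samples satisfying \eqref{eq:event}.

\textbf{Step 2: encoding $y$.}
Let $y=\sum_ap^*(a)a$ vanish on $\Omega$. Starting from the empty word, process the levels $l=1,\dots,l_0$ in order. Repeat the following while $|g_c-y|>2^{-l}$ on at least a fraction $1/s$ of the pointers of one type. Choose such a pointer $u$ of that type uniformly at random, and append $(u,\operatorname{sgn}(y(u)-g_c(u)),l)$.

By Hoeffding's lemma, each step lowers the relative entropy $\mathrm{KL}(p^*\|p_c)$ by at least
\[
2^{-l}|y(u)-g_c(u)|-4^{-l}/2\ge4^{-l}/2.
\]
The initial relative entropy is at most $\log(4n)$. So the process stops, and the words $c_l$ at the ends of the levels satisfy
\begin{equation}\label{eq:budget}
\sum_l4^{-l}|c_l|\le\tfrac83\log(4n).
\end{equation}

\textbf{Step 3: the level sets of $y$.}
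Probabilities now refer to the choices in Step 2. We have $\mathbb P(c_l=c)\le(8l_0s)^{|c|}\operatorname{wt}(c)$. Hence \eqref{eq:event} and Jensen's inequality give
\[
\E V_{c_l,l}\le\log(8l_0s)\,\E|c_l|+\log(2l_0n^2).
\]
Let $\gamma_l$ be the fraction of $t\in[n]$ with $|y(t)|>2^{1-l}$. The stopping rule gives $|A_{c_l,l}|/n\ge\gamma_l-1/s$. As $y$ vanishes on $\Omega$, it also shows that at most $m/s$ samples lie in $A_{c_l,l}$. Therefore
\[
\gamma_l\le\frac3s+\frac{C\log s}{m}\big(\E|c_l|+\log n\big).
\]
Since $|y|\le1$, summing over levels and using \eqref{eq:budget} yields
\[
\frac{\|y\|_2^2}n\le4^{1-l_0}+\sum_{l=1}^{l_0}4^{2-l}\gamma_l\le\frac Cs+\frac{C\log s\log n}m\le\frac Cs .
\]
This proves the lemma.\qed

\end{document}
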